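\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\trans}{^{\top}}
\newcommand{\msum}{m_{\rm sum}}
\newcommand{\msub}{m_{\rm sub}}
\newcommand{\mcone}{m_{\rm cone}}
\DeclareMathOperator{\dist}{dist}

\title{The Limits of Group and Submodular Regularizers\\ for Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how much a convex penalty can gain over the Lasso when the support of a $k$-sparse vector in $\R^n$ is known to lie in a given family. Many penalties designed for this purpose are sums of Euclidean norms or are submodular. We prove lower bounds on the number of Gaussian measurements which hold for every member of these two classes, whatever its groups, weights or number of terms. Some sum of norms succeeds with $o(k\log n)$ measurements if and only if the family is approximately block sparse. Some submodular penalty does so if and only if the family has a short submodular code.

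We then find the exact order of the best possible sample size in three models. For rooted subtrees, sums of norms need $k\log\log n$ measurements. For connected sets in a random cubic graph they need $k\log n$, and submodular penalties need $k\log\log n$. For submatrices, neither class improves on the Lasso by more than a constant factor. In each model, an explicit penalty from the family of Micchelli, Morales and Pontil needs only $O(k)$ measurements.
\end{abstract}

\section{Introduction}

A basic task in high dimensional statistics is to recover a vector $\beta^*\in\R^n$ with at most $k$ nonzero components from $m$ linear measurements $y=X\beta^*$. A convex method chooses a penalty function $f$ and solves
\begin{equation}
\min\{f(\beta):\beta\in\R^n,\ X\beta=y\}. \label{eq:prog}
\end{equation}
When $X$ is Gaussian and $f$ is the $\ell_1$ norm of the Lasso, the number of measurements required is of order $k\log(n/k)$ \cite{ALMT}. If the support of $\beta^*$ is known to belong to a family $\M$, a search over $\M$ needs only $O(k+\log|\M|)$ measurements \cite{BCDH,HZM}. No method can do with fewer than $k$. Thus the logarithmic factor is all that structure can save, and the purpose of a structured penalty is to save it without giving up convexity.

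We compare three ways of building such a penalty. The first is to take a {\em sum of norms}
$$
f(\beta)=\sum_j\|D_j\beta\|_2,
$$
where the $D_j$ are finitely many arbitrary matrices. This covers the group Lasso \cite{YL}, its hierarchical and overlapping $\ell_1$-$\ell_2$ versions \cite{JAB,ZRY}, total variation, and every generalized Lasso \cite{TT}. The second is to take a convex function which is {\em submodular} in the absolute values of the coefficients. This covers sums of weighted $\ell_p$ norms, sorted $\ell_1$ norms and the norms derived from submodular set functions in \cite{Bach,OB}. The third, due to Micchelli, Morales and Pontil \cite{MMP}, is to choose a convex cone $\Lambda$ of positive vectors and form the {\em cone penalty}
$$
\Omega(\beta|\Lambda)=\inf\Big\{\frac12\sum_i\Big(\frac{\beta_i^2}{\lambda_i}+\lambda_i\Big):\lambda\in\Lambda\Big\}.
$$
Those authors argued that cone penalties express richer structures than mixed norms, and supported this by simulations against particular group Lassos. This leaves open whether a better choice of groups and weights would do equally well.

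We show that, in general, no choice does. The table gives the number of measurements needed by the {\em best} member of each class, for $\log^2n\le k\le n^{1/4}$. Every entry is both an upper and a lower bound, up to an absolute constant. The Lasso needs $k\log n$ in each row.

\begin{center}
\begin{tabular}{l|ccc}
supports & sums of norms & submodular & cone\\ \hline
rooted subtrees of a binary tree & $k\log\log n$ & $k$ & $k$\\
connected sets, random cubic graph & $k\log n$ & $k\log\log n$ & $k$\\
$\sqrt k\times\sqrt k$ submatrices & $k\log n$ & $k\log n$ & $k$
\end{tabular}
\end{center}

\noindent We also characterize the families $\M$ for which each of the first two classes succeeds with $o(k\log n)$ measurements. For sums of norms the answer is that, in a precise fractional sense, each support must meet $o(k)$ blocks of size $n^{o(1)}$. In that case a sparse group Lasso already succeeds. The box, wedge and graph penalties of \cite{MMP} are submodular, so our lower bounds apply to them too. The last two entries of the third column therefore require other cones. They use one auxiliary coordinate, which amounts to appending a zero column to $X$.

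Earlier analyses of structured penalties mostly give upper bounds for a given norm, see \cite{MP,OB,RRN,vdG}. The norms in our third column are latent group Lasso norms \cite{JOV}, which Obozinski and Bach \cite{OB} identified as relaxations of set functions. Their lower combinatorial envelope describes what the relaxation of a given set function retains. Nonconvex algorithms for trees and graphs appear in \cite{BCDH,HIS,HZM}. Lower bounds are known for combinations of prescribed norms \cite{KSJ,OJFEH} and for generalized Lassos under badly conditioned designs \cite{KKMR}. The search for an optimal penalty is formalized in \cite{TGV}. Patton, Russo and Singla \cite{PRS} study submodular norms and exhibit norms which they cannot approximate uniformly. Such a gap does not by itself limit recovery, since very different norms may recover the same vectors. We know of no earlier result which separates the sample sizes of the three classes.

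Section \ref{sec:pen} collects a sufficient and a necessary condition for recovery. Sections \ref{sec:sum} and \ref{sec:sub} contain the two characterizations. Sections \ref{sec:mat}, \ref{sec:graph} and \ref{sec:tree} establish the rows of the table, from the last to the first. Two proofs are given in the appendix.

\section{Penalty functions}
\label{sec:pen}

We begin with notation. Let $n\ge2$ and $\N_n=\{1,\dots,n\}$. For $A\subseteq\N_n$, the vector $\beta_A$ agrees with $\beta$ on $A$ and vanishes elsewhere, and $\one_A$ is the indicator vector. We write $e_v$ for the canonical basis vectors, and $\circ,\vee,\wedge$ for the componentwise product, maximum and minimum. The vector $g\in\R^n$ is standard Gaussian. The letters $c,C$ denote positive absolute constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

A {\em model} is a family $\M$ of nonempty sets whose union is $\N_n$. We let $k$ be the largest cardinality of a member, and $\Sigma$ the set of vectors supported in some member. A {\em penalty} is a convex function $f:\R^n\to\R_+$ with $f(0)=0$.

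\begin{definition}
Let $X$ be an $m\times n$ matrix with independent standard Gaussian entries. The sample size $m(f,\M)$ is the least $m$ such that each $\beta^*\in\Sigma$ is, with probability at least $1/2$, the unique solution of \eqref{eq:prog} for $y=X\beta^*$.
\end{definition}

We always have $m(f,\M)\ge k$. Indeed, if $m<k$ then the kernel of $X$ contains a nonzero vector supported in a given member $S$ of cardinality $k$. Each line parallel to it contains at most one recovered vector. By Fubini's theorem, almost every vector supported in $S$ is then recovered with probability zero.

A penalty is {\em submodular} if $f(\beta)=f(|\beta|)$ and $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for $x,y\in\R^n_+$. It need not be homogeneous. On $\R^n_+$ such a penalty is nondecreasing, is subadditive on disjointly supported vectors, and satisfies
\begin{equation}
f(x+ae_v)-f(x)\ge f(y+ae_v)-f(y)\quad\text{if } 0\le x\le y,\ y_v=0,\ a\ge0. \label{eq:dr}
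\end{equation}
We denote by $\msum(\M)$, $\msub(\M)$ and $\mcone(\M)$ the minimum of $m(f,\M)$ over, respectively, sums of norms, submodular penalties, and penalties $\beta\mapsto\Omega((\beta,0)|\Lambda)$ with $\Lambda$ a convex cone of positive vectors in $\R^{n+1}$. The penalty may depend on $\M$ in any way, but not on $X$.

Our cones are built as follows. Let $\A$ be a family of sets which contains $\emptyset$ and covers $\N_n$. A {\em cost} on $\A$ is a function with $F(\emptyset)=0$ and $F(A)\ge|A|$. Let $\Lambda_F$ consist of the combinations, with positive coefficients, of $e_{n+1}$ and all the vectors $(\one_A,F(A)-|A|)$, $A\in\A$. By \cite[Prop.~2.4]{MMP}, the dual unit ball of $\Omega(\cdot|\Lambda)$ is defined by the inequalities $\sum_i\lambda_iz_i^2\le\sum_i\lambda_i$, $\lambda\in\Lambda$. Hence
\begin{equation}
\Omega_F(\beta):=\Omega((\beta,0)|\Lambda_F)=\max\{z\trans\beta:\|z_A\|_2^2\le F(A),\ A\in\A\}. \label{eq:OF}
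\end{equation}
The next observation is an instance of the principle that partial minimization preserves submodularity \cite{Topkis}.

\begin{proposition}
\label{prop:lattice}
If a nonempty convex set $\Lambda$ of positive vectors is closed under $\vee$ and $\wedge$, then $\Omega(\cdot|\Lambda)-\Omega(0|\Lambda)$ is submodular. If $F$ is a nondecreasing submodular cost on all subsets of $\N_n$, then $\Omega_F$ is submodular.
\end{proposition}
\begin{proof}
The function $x^2/\lambda$ has a nonpositive mixed derivative for $x\ge0$, $\lambda>0$. So the objective defining $\Omega$ is jointly submodular. Take nearly optimal $\lambda,\lambda'$ for $x,y$, and use $\lambda\vee\lambda'$ and $\lambda\wedge\lambda'$ for $x\vee y$ and $x\wedge y$. This proves the first claim. The minimax theorem gives the formula $\Omega_F(\beta)=\inf_{\lambda>0}\frac12(\sum_i\beta_i^2/\lambda_i+\hat F(\lambda))$ of \cite{OB}, where $\hat F(\lambda)=\int_0^\infty F(\{i:\lambda_i>t\})\,dt$ is the Lov\'asz extension. Since $\hat F$ is submodular, the same argument applies.
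\end{proof}

All our upper bounds use the following consequence of \cite[Cor.~3.3 and Prop.~3.6]{CRPW}. For every norm $f$ and $\tau>0$,
\begin{equation}
m(f,\M)\le C+C\sup\{\E\dist^2(g,\tau\partial f(\beta)):\beta\in\Sigma\}. \label{eq:suff}
\end{equation}
To bound the right hand side for $\Omega_F$, call a set $S$ {\em closed} if, for every $A\in\A$, we have $A\cap S\in\A$ and
$$
F_S(A):=F(A)-F(A\cap S)\ge|A\setminus S|.
$$
For $Z\subseteq S^c$, let $b(Z)$ be the minimum of $\sum_iF_S(A_i)$ over all representations $Z=\bigcup_i(A_i\setminus S)$ with $A_i\in\A$, and $+\infty$ if there is none. Note that $b(\emptyset)=0$ and $b(Z)\ge|Z|$.

\begin{proposition}
\label{prop:cert}
Let $S$ be closed and covered by members of $\A$ of total cost at most $\mu$. Suppose that $\sum_Ze^{-Kb(Z)}\le e^{K\mu}$ for some $K\ge1$, and set $\tau^2=8K+4$.
\begin{enumerate}
\item[(a)] There is a random vector $z$, vanishing on $S$, such that $\|z_A\|_2^2\le F_S(A)$ for all $A\in\A$ and $\E\|g_{S^c}-\tau z\|_2^2\le8K\mu$.
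\item[(b)] For every $\beta$ supported in $S$, we have $\E\dist^2(g,\tau\partial\Omega_F(\beta))\le CK\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Y\subseteq S^c$ maximize $\|g_Y\|_2^2-\tau^2b(Y)$ and set $z=g_{S^c\setminus Y}/\tau$. Comparing $Y$ with $Y\cup(A\setminus S)$ gives $\|z_A\|_2^2\le F_S(A)$. Comparing it with $\emptyset$ gives $\|g_Y\|_2^2/8\le\|g_Y\|_2^2/4-\tau^2b(Y)/8$. Therefore
$$
\E e^{\|g_Y\|_2^2/8}\le\sum_Z2^{|Z|/2}e^{-(K+1/2)b(Z)}\le e^{K\mu},
$$
and Jensen's inequality proves (a). For (b), choose a maximizer $z^0$ in \eqref{eq:OF} which is supported in $S$. The covering assumption gives $\|z^0\|_2^2\le\mu$ and $|S|\le\mu$. Since $\|z^0_A\|_2^2\le F(A\cap S)$, the vector $z^0+z$ is also a maximizer, and so a subgradient at $\beta$. Finally, $\E\|g-\tau(z^0+z)\|_2^2\le(1+\tau^2+8K)\mu$.
\end{proof}

We turn to lower bounds. A successful penalty must be small on the model and large on vectors which correlate with noise.

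\begin{definition}
Let $\mu\ge k$. A penalty $f$ is $\mu$-calibrated if there is a function $\psi\ge0$ with $\E\psi(g)^2\le\mu$ such that
\begin{align}
f(\beta)&\le\sqrt{\mu k}&&\text{for }\beta\in\Sigma,\ \|\beta\|_2\le\sqrt k, \label{eq:C1}\\
f(u)&\ge z\trans u-\psi(z)\max(\|u\|_2,\sqrt k)&&\text{for }u,z\in\R^n. \label{eq:C2}
\end{align}
\end{definition}
For a seminorm, these conditions become $f(\beta)\le\sqrt\mu\,\|\beta\|_2$ on $\Sigma$ and $f(u)\ge z\trans u-\psi(z)\|u\|_2$.

\begin{proposition}
\label{prop:nec}
(a) Every penalty $f$ has a positive multiple which is $\mu$-calibrated with $\mu=82\,m(f,\M)$.

(b) If some sum of norms is $\mu$-calibrated, then some diagonal sum $\sum_j\|d_j\circ\beta\|_2$, with $d_j\in\R^n_+$, is $3\mu$-calibrated.
\end{proposition}
The proof is in the appendix. A diagonal sum is submodular, because each term is an increasing concave function of an increasing separable function. Consequently, a lower bound on $\mu$ for calibrated submodular penalties bounds both $\msub$ and $\msum$.

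The next lemma is our main tool. It says that few coordinates are cheap to add to a vector $y$. It is important that $y$ may lie far outside the model.

\begin{lemma}
\label{lem:cheap}
Let $f$ be submodular and $\mu$-calibrated. For $y\in\R^n_+$ and $a,t\ge1$, the set
$$
U(y,a,t)=\{v:y_v=0,\ f(y+ae_v)-f(y)\le at\}
$$
has at most $2e^{4t^2}(f(y)+\mu)$ elements.
\end{lemma}
\begin{proof}
Let $R=\{v\in U(y,a,t):g_v\ge2t\}$. By \eqref{eq:C2}, monotonicity and \eqref{eq:dr},
$$
2at|R|-a\psi(g)\sqrt{|R|+k}\le f(a\one_R)\le f(y+a\one_R)\le f(y)+at|R|.
$$
Hence $|R|\le f(y)+\frac12(\psi(g)^2+|R|+k)$, and so $\E|R|\le2f(y)+2\mu$. It remains to use the Gaussian tail bound $\PP(g_v\ge2t)\ge e^{-4t^2}$, valid for $t\ge1$.
\end{proof}

\section{Sums of norms}
\label{sec:sum}

Here we identify the structure that a sum of norms can exploit. A {\em fractional partition} assigns weights $w_G\ge0$ to the nonempty sets $G\subseteq\N_n$ so that $\sum_{G\ni v}w_G=1$ for every $v$. The sets of positive weight are its blocks.

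\begin{definition}
The block index $\kappa(\M)$ is the infimum of those $\epsilon>0$ for which there is a fractional partition, with blocks of cardinality at most $n^\epsilon$, such that
$$
\sum_{G:\,G\cap S\ne\emptyset}w_G\le\epsilon k\quad\text{for every }S\in\M.
$$
\end{definition}
The partition into singletons shows that $\kappa(\M)\le1$.

\begin{theorem}
\label{thm:sum}
For every model,
$$
c\,\kappa(\M)^3\le\frac{\msum(\M)}{k\log n}\le C\,\kappa(\M).
$$
In particular, along a sequence of models, $\msum=o(k\log n)$ if and only if the block index tends to zero.
\end{theorem}
\begin{proof}
{\em Step 1.} For the lower bound, let $f$ be a $\mu$-calibrated diagonal sum and write $\mu=\epsilon^3k\log n$. We shall show that $\kappa(\M)\le C\epsilon$, so we may assume $\epsilon\le1$. Set $t^2=\epsilon\log n\ge\mu/k\ge1$ and $B=\lceil e^{4t^2}\rceil\le n^{5\epsilon}$. Calibration gives $\max_vg_v\le\sqrt\mu+\psi(g)$. Hence $\mu\ge c\log n$, and $\epsilon k\ge c$.

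There are weights $\nu_G\ge0$ such that
\begin{equation}
f(\one_A)=\sum_{G:\,G\cap A\ne\emptyset}\nu_G,\qquad A\subseteq\N_n. \label{eq:cov}
\end{equation}
Indeed, $\|d_A\|_2$ is a constant multiple of $\int_0^\infty(1-e^{-\theta\|d_A\|_2^2})\theta^{-3/2}d\theta$. The expression in parentheses is the probability that $A$ meets a random set which contains each $v$ independently with probability $1-e^{-\theta d_v^2}$.

{\em Step 2.} For $U\subseteq\N_n$, let $R=\{v\in U:g_v\ge2t\}$ and $p=\PP(g_1\ge2t)\ge1/B$. Then
$$
f(\one_R)\ge2t|R|-\psi(g)\sqrt{|R|}\ge t|R|-\psi(g)^2,
$$
whereas $\PP(G\cap R\ne\emptyset)\le p\min(B,|G\cap U|)$. Taking expectations in \eqref{eq:cov} and dividing by $p$, we obtain
\begin{equation}
\sum_G\nu_G\min(B,|G\cap U|)\ge t|U|-B\mu. \label{eq:hall}
\end{equation}
Form a network with arcs of capacity $t$ from a source to each coordinate $v$, of capacity $\nu_G$ from $v$ to each $G\ni v$, and of capacity $B\nu_G$ from $G$ to a sink. By \eqref{eq:hall}, applied to the coordinates on the source side, every cut has capacity at least $tn-B\mu$. So there is a flow of at least this value. The set $E$ of coordinates which carry less than $t/2$ has at most $2B\mu$ elements.

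{\em Step 3.} If $\nu_G>0$, the flows into $G$ divided by $\nu_G$ form a vector in $[0,1]^G$ with sum at most $B$. This vector is a convex combination of indicators of subsets of $G$ with at most $B$ elements. Give each such subset its coefficient times $2\nu_G/t$. Every coordinate outside $E$ is now covered with weight at least one. The sets meeting $S\in\M$ have total weight at most $2f(\one_S)/t\le2\sqrt{\mu k}/t=2\epsilon k$.

Split $E$ into at most $\lceil\epsilon k\rceil\le C\epsilon k$ sets of weight one, each of cardinality at most $2B\epsilon^2\log n+1\le n^{8\epsilon}$. Finally, remove each coordinate from a suitable fraction of the sets containing it, so that it is covered with weight exactly one. This proves $\kappa(\M)\le C\epsilon$.

{\em Step 4.} For the upper bound, take $\epsilon$ and $w$ as in the definition. Either $n^\epsilon\ge2$, or all blocks are singletons and $\epsilon\ge1$. Thus $\epsilon\log n\ge\log2$. Consider the sparse group Lasso penalty
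$$
f(\beta)=\tau_1\|\beta\|_1+\tau_2\sum_Gw_G\|\beta_G\|_2,\qquad\tau_1^2=2\epsilon\log n,\quad\tau_2^2=4\log n.
$$
If each $u^G$ is supported in $G$, Jensen's inequality in each coordinate gives
\begin{equation}
\Big\|\sum_Gw_Gu^G\Big\|_2^2\le\sum_Gw_G\|u^G\|_2^2. \label{eq:jensen}
\end{equation}
Let $\beta$ be supported in $S\in\M$. Let $\xi$ be the soft thresholding of $g_{S^c}$ at level $\tau_1$, and $\Pi$ the projection on the Euclidean ball of radius $\tau_2$. Define
$$
z^0=\tau_1{\rm sign}(\beta)+\tau_2\sum_{\beta_G\ne0}w_G\frac{\beta_G}{\|\beta_G\|_2},\qquad
z=z^0+(g_{S^c}-\xi)+\sum_{G\cap S=\emptyset}w_G\Pi(\xi_G).
$$
Then $z\in\partial f(\beta)$, and $\|z^0\|_2\le\tau_1\sqrt k+\tau_2\sqrt{\epsilon k}$ by \eqref{eq:jensen}.

Since $\PP(|\xi_v|>s)\le n^{-\epsilon}e^{-s^2/2}$, every block satisfies $\E\|\xi_G\|_2^2\le2$ and $\E e^{\|\xi_G\|_2^2/4}\le e$. It follows that $\E\|\xi_G-\Pi(\xi_G)\|_2^2\le\E(\|\xi_G\|_2^2-\tau_2^2)_+\le4e/n$. Using $\xi=\sum_Gw_G\xi_G$, $\sum_Gw_G\le n$ and \eqref{eq:jensen}, we conclude that
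$$
\E\|g-z\|_2^2\le k+\|z^0\|_2^2+2\epsilon k+4e\le C\epsilon k\log n.
$$
Now apply \eqref{eq:suff}.
\end{proof}

The lower bound remains true if terms $\|d\circ\beta\|_p$ with $1\le p\le\infty$ are also allowed. Such terms are unchanged by the sign average in the proof of Proposition \ref{prop:nec}(b). They also satisfy \eqref{eq:cov}: use singletons for $p=1$, the level sets of $d$ for $p=\infty$, and the integral with $\theta^{-1-1/p}$ otherwise.

\section{Submodular penalties}
\label{sec:sub}

Huang, Zhang and Metaxas \cite{HZM} measure a model by the length of a code for its supports. For submodular penalties, the codes that matter are those whose length is itself submodular.

\begin{definition}
A submodular code is a submodular set function $F$ with $F(\emptyset)=0$ such that $F(A)-|A|$ is nondecreasing and $\sum_{A\ne\emptyset}e^{-F(A)}\le1$. The code index $\sigma(\M)$ is the infimum of $\max_{S\in\M}F(S)/(k\log n)$ over all submodular codes.
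\end{definition}
The code $2|A|\log n$ shows that $\sigma(\M)\le2$. If $F$ has the other properties and, in place of the summability condition, satisfies
\begin{equation}
|\{Z:F(Z)\le\phi\}|\le e^{C\phi},\qquad\phi=1,2,\dots, \label{eq:count}
\end{equation}
then an absolute constant multiple of $F$ is a submodular code.

\begin{theorem}
\label{thm:sub}
For every model,
$$
c\,\sigma(\M)^3\le\frac{\min(\msum,\msub)}{k\log n},\qquad\frac{\max(\msub,\mcone)}{k\log n}\le C\,\sigma(\M).
$$
In particular, $\msub=o(k\log n)$ if and only if the code index tends to zero.
\end{theorem}
\begin{proof}
Let $F$ be a submodular code. The cone penalty $\Omega_F$ is submodular by Proposition \ref{prop:lattice}, and every $S\in\M$ is closed. We have $F_S(A)\ge F(A\cup S)-F(S)$, and the right hand side is subadditive in $A$. Hence $b(Z)\ge F(Z\cup S)-F(S)$ and $\sum_Ze^{-b(Z)}\le e^{F(S)}$. Proposition \ref{prop:cert}, with $K=1$ and $\mu=F(S)$, gives the upper bound.

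Conversely, let $f$ be submodular and $\mu$-calibrated. As before, write $\mu=\epsilon^3k\log n$, assume $\epsilon\le1$ and set $t^2=\epsilon\log n\ge1$. Define $F(\emptyset)=0$ and
$$
F(A)=\frac{\log n}{t}f(\one_A)+t^2|A|+\mu,\qquad A\ne\emptyset.
$$
This function is submodular, $F(A)-|A|$ is nondecreasing, and \eqref{eq:C1} gives $F(S)\le3\epsilon k\log n$ for $S\in\M$. It remains to verify \eqref{eq:count}.

Let $Z\ne\emptyset$ and $F(Z)\le\phi$. Then $\mu\le\phi$, $|Z|\le\phi/t^2$ and $f(\one_Z)\le t\phi/\log n\le\phi$. Starting from $A=\emptyset$, add elements of $Z$ to $A$ as long as one of them increases $f(\one_A)$ by more than $t$. The final set has at most $\phi/\log n$ elements, so there are at most $2e^\phi$ possibilities for it. Moreover, $Z\setminus A$ is contained in $U=U(\one_A,1,t)$, and $|U|\le4e^{4t^2}\phi$ by Lemma \ref{lem:cheap}. The number of subsets of $U$ with at most $\phi/t^2$ elements is at most $e^{4\phi}(1+e^{-4t^2})^{|U|}\le e^{8\phi}$.
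\end{proof}

Thus, whenever a sum of norms or a submodular penalty needs $o(k\log n)$ measurements, so does a cone penalty. The next section shows that the converse fails.

\section{Submatrix model}
\label{sec:mat}

Let $n=N^2$ and $k=D^2$ with $D\le N/2$, and view $\beta$ as an $N\times N$ matrix. The model consists of the sets $I\times J$ with $1\le|I|,|J|\le D$. It describes a bicluster, or the interactions between two small sets of variables.

\begin{theorem}
\label{thm:mat}
For the submatrix model,
$$
\msum\asymp\msub\asymp k\log(n/k),\qquad\mcone\le C(k+\sqrt k\log n).
$$
\end{theorem}
\begin{proof}
The $\ell_1$ norm gives the upper bounds on $\msum$ and $\msub$. For the lower bounds, let $f$ be submodular and $\mu$-calibrated, and set $Q=N/D$. We must show that $\mu\ge ck\log Q$. We may assume that $\mu\le kQ$ and, since $\mu\ge k$, that $Q$ exceeds a large constant.

Choose $D$ distinct rows and $D$ distinct columns uniformly at random, and let $S$ be their product. Build $\one_S$ one entry at a time. When the entry $v$ is added, let $T$ be the union of the other $D-1$ {\em full} rows and the other $D-1$ {\em full} columns. This set contains $S\setminus\{v\}$. Yet, given $T$, the entry $v$ is uniform on $T^c$, which has at least $n/4$ elements.

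The set $T$ is covered by at most $4Q$ members of the model. By subadditivity and \eqref{eq:C1},
$$
f(\one_T)+\mu\le4Q\sqrt{\mu k}+\mu\le5n/\sqrt Q.
$$
Define $t\ge1$ by $e^{4t^2}=Q^{1/4}$. Lemma \ref{lem:cheap} gives $|U(\one_T,1,t)|\le10nQ^{-1/4}\le n/8$. By \eqref{eq:dr}, the addition of $v$ therefore increases $f$ by at least $t$ with probability at least $1/2$. Summing over the $k$ entries, we get $kt/2\le\E f(\one_S)\le\sqrt{\mu k}$, that is, $\mu\ge k\log Q/64$.

For the cone penalty, let $\A=\M\cup\{\emptyset\}$ and, for nonempty products, set
$$
F(I\times J)=s(|I|+|J|),\qquad s=D+\log N.
$$
Fix $S\in\M$. If $A\in\M$ has in total $q$ rows and columns which are not among those of $S$, then $F_S(A)\ge sq\ge|A\setminus S|$. So $S$ is closed. For $q\ge1$ there are at most $4^D(2N)^q\le e^{3sq}$ such sets, whence $\sum_{A\not\subseteq S}e^{-5F_S(A)}\le1/2$. Summing over finite sequences of these sets gives $\sum_Ze^{-5b(Z)}\le2$. Proposition \ref{prop:cert} applies with $K=5$ and $\mu=2Ds$.
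\end{proof}

The lower bound rests on hiding the known part of the support inside a larger set which reveals little about the next coordinate. A submodular penalty must charge for that coordinate at least what it would charge given the larger set. We now use this idea at many scales at once.

\section{Graph model}
\label{sec:graph}

Connected regions are a principal example in both \cite{HZM} and \cite{MMP}. Here the coordinates are the vertices of a cubic, that is, $3$-regular, graph. The model consists of the connected sets with at most $k$ vertices. We write $e(T)$ for the number of edges inside $T$, and $P$ for the transition matrix of the simple random walk.

\begin{lemma}
\label{lem:random}
There is an absolute constant $C_0\ge1$ such that, for all large even $n$, at least $99\%$ of the cubic graphs on $\N_n$ have the following properties:
\begin{enumerate}
\item[(a)] apart from the simple eigenvalue $1$, the eigenvalues of $P$ have modulus at most $\rho=0.95$;
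\item[(b)] $\sum_{T\ne\emptyset}e^{-C_0|T|}(n/|T|)^{e(T)-|T|}\le1$.
\end{enumerate}
\end{lemma}
The proof is in the appendix. Property (a) gives $|P^r(u,v)-1/n|\le\rho^r$, so the diameter is at most $C\log n$. Property (b) gives, for nonempty $T$,
\begin{equation}
(e(T)-|T|)\log(n/|T|)\le C_0|T|. \label{eq:sparse}
\end{equation}

\begin{theorem}
\label{thm:graph}
If the graph has properties (a) and (b), $n$ is large and $\log^2n\le k\le n^{1/4}$, then
$$
\msum\asymp k\log n,\qquad\msub\asymp k\log\log n,\qquad\mcone\asymp k.
$$
The last bound is attained by a cone with at most $n^2$ generators which does not depend on $k$.
\end{theorem}
\begin{proof}
{\em Step 1: sums of norms.} Let $S$ be the range of a stationary random walk with $k$ positions. Let $V$ be the number of its visits to a nonempty set $G$ with $|G|\le\sqrt n$, so that $\theta:=\E V=k|G|/n\le1$. Property (a) gives $\E V^2\le\theta^2+\theta(1+\rho)/(1-\rho)\le40\theta$. Hence $\PP(V>0)\ge\theta/40$. A fractional partition satisfies $\sum_Gw_G|G|=n$. If its blocks have at most $\sqrt n$ elements, those which meet $S$ thus have expected total weight at least $k/40$. So $\kappa(\M)\ge1/40$, and Theorem \ref{thm:sum} applies.

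{\em Step 2: a test vector for submodular penalties.} Let $f$ be submodular and $\mu$-calibrated, where we may assume $\mu\le k\log n$. Let $\ell$ be the largest power of two not exceeding $\log n$. Call a power of two in $[\sqrt\ell,\ell/2]$ a {\em scale}, and let $J\asymp\log\log n$ be the number of scales. By the bound on the diameter, there is an integer $s\asymp k/\log n$ with $s\ell\le k$ such that any $s$ walks with $\ell$ positions lie together in a member of $\M$.

Take $s$ independent stationary walks $(W^i_j:j\in\N_\ell)$. Let $r(j)$ be the largest power of two dividing $j$. For each scale $r$ there are $s\ell/(2r)$ pairs $(i,j)$ with $r(j)=r$. Starting from $x=0$, we process these pairs in a fixed order of nonincreasing scale. At the pair $(i,j)$, if $x$ vanishes at $W^i_j$, we give it there the value $a_r=\sqrt{r/J}\ge1$. This midpoint order is borrowed from lower bounds for online Steiner trees \cite{IW}.

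The final vector lies in $\Sigma$ and has $\|x\|_2^2\le s\ell/2\le k$. We claim that each step of scale $r$ increases $f(x)$ by at least $ca_r\sqrt r$ in expectation. Granting this,
$$
\sqrt{\mu k}\ge\E f(x)\ge c\sum_r\frac{s\ell}{2r}\cdot\frac r{\sqrt J}\ge ck\sqrt J,
$$
which gives $\mu\ge ck\log\log n$.

{\em Step 3: proof of the claim.} Fix a pair $(i,j)$ of scale $r$, and let $v=W^i_j$. Condition on the other walks, and let $T_0$ be the set of their vertices. Let $Y$ consist of the vertices $W^i_{j'}$ with $j'\ne j$ a multiple of $r$. Set $p=\rho^{r/2}$. Since $\sqrt\ell\le r\le\log n$, we have $p^2\ge k/n$, and $p$ tends to zero faster than any power of $1/\ell$.

Let $T$ be the union of $Y$ and an independent random set containing each vertex independently with probability $p$. Before the step we have $x\le y:=\sqrt\ell\,\one_{T\cup T_0}$. Splitting $T\cup T_0$ into sets of at most $s$ vertices and using \eqref{eq:C1}, we find
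$$
f(y)\le\Big(\frac{|T|+k}s+1\Big)\sqrt{\mu k}\le C\ell^2(|T|+k).
$$
Define $t\asymp\sqrt r$ by $e^{4t^2}=p^{-1/2}$, so that $t\ge1$ for large $n$, and let $H(T)=T\cup T_0\cup U(y,a_r,t)$. By Lemma \ref{lem:cheap},
$$
|H(T)|\le C\ell^2p^{-1/2}(|T|+k).
$$
If $v\notin H(T)$, the step increases $f$ by at least $a_rt$, by \eqref{eq:dr}. It never decreases $f$. So it suffices to show that $\PP(v\in H(T))\le1/2$.

Let $\PP_0$ be the law under which $T$ contains each vertex independently with probability $p$, and $v$ is uniform and independent of $T$. Then $\PP_0(v\in H(T))\le C\ell^2\sqrt p=o(1)$. The density of the true law of $(T,v)$ with respect to $\PP_0$ is
$$
\zeta(T,v)=\E\big[p^{-|Y|}\,1_{\{Y\subseteq T\}}\,\big|\,W^i_j=v\big],
$$
where the expectation is over $Y$ only. Hence $\E_0\zeta^2=\E p^{-|Y\cap Y'|}$, where $Y,Y'$ are independent copies given $v$. Fix $Y$ and reveal the points of $Y'$ outwards from position $j$, first in one direction and then in the other. By reversibility, each is reached by $r$ steps of the walk from the preceding one. So it falls in $Y$ with conditional probability at most $\ell(\rho^r+1/n)\le2\ell p^2$. Therefore $\E_0\zeta^2\le(1+2\ell p)^\ell\le2$. The Cauchy--Schwarz inequality gives $\PP(v\in H(T))=o(1)$, which proves the claim.

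{\em Step 4: a submodular code.} We combine a predimension in the sense of Hrushovski \cite{Hru} with a truncation similar to that of Balcan and Harvey \cite{BH}. For $r=1,2,4,\dots$, set
\begin{gather*}
N_r=\tfrac12ne^{-C_0r},\qquad\delta_r(T)=2|T|+r(|T|-e(T)),\\
F_r(A)=\min\big(\{N_r\}\cup\{\delta_r(T):A\subseteq T,\ |T|\le N_r\}\big).
\end{gather*}
The function $\delta_r$ is submodular, and \eqref{eq:sparse} shows that $\delta_r(T)\ge|T|$ when $|T|\le2N_r$. The function $F_r$ is nondecreasing and vanishes at $\emptyset$.

It is also submodular. If $F_r(A)$ or $F_r(A')$ equals $N_r$, the required inequality follows from monotonicity. Otherwise let $T,T'$ attain the two minima. Then $F_r(A\cap A')\le\delta_r(T\cap T')$. Also $F_r(A\cup A')\le\delta_r(T\cup T')$, since either $|T\cup T'|\le N_r$ or $\delta_r(T\cup T')\ge|T\cup T'|>N_r$. Adding these inequalities proves submodularity.

Let $F(A)=|A|+\sum_{r\le\log n}F_r(A)$, the sum being over powers of two. For $S\in\M$ we have $F_r(S)\le2k+r$, and so $F(S)\le Ck\log\log n$. By Theorem \ref{thm:sub}, it remains to verify \eqref{eq:count}.

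If $\phi\ge N_1$, use $2^n\le e^{C\phi}$. Otherwise let $r$ be the largest power of two with $N_r>\phi$. Then $r\le\log n$ and $0<\log(n/(2\phi))\le2C_0r$. A nonempty $Z$ with $F(Z)\le\phi$ lies in a set $T$ with $|T|\le\delta_r(T)\le\phi$. Thus $|T|-e(T)\le\min(\phi/r,|T|)$, and
$$
(|T|-e(T))\log\frac n{|T|}\le\frac\phi r\log\frac n{2\phi}+|T|\log\frac{2\phi}{|T|}\le(2C_0+1)\phi.
$$
By property (b) there are at most $e^{(3C_0+1)\phi}$ such sets $T$. Each has at most $2^\phi$ subsets.

{\em Step 5: the cone.} Let $h=\lfloor\log n/(4C_0)\rfloor$. Let $\A$ consist of $\emptyset$ and the connected sets with at most $h$ vertices, with cost $F(A)=|A|+h$ for $A\ne\emptyset$. A connected set of $j$ vertices is the range of a walk of fewer than $2j$ steps from any of its vertices. So each vertex lies in at most $9^j$ such sets, and $|\A|<n^2$.

Start from $S\in\M$. As long as $A\cap S$ has $q\ge2$ components for some $A\in\A$, replace $S$ by $S\cup A$. This adds at least $|A\setminus S|+q-1$ edges, so it raises $e(S)-|S|$ by at least one. After $j$ steps we have $|S|\le k+jh$ and $e(S)-|S|\ge j-1$. While $|S|\le\sqrt n$, inequality \eqref{eq:sparse} gives $e(S)-|S|\le|S|/(2h)$, and hence $j\le k/h+2$. The process therefore stops at a closed connected set $S$ with $|S|\le4k$. Cutting a traversal of a spanning tree into pieces of $h$ positions covers $S$ at a cost of at most $4|S|+2h\le18k$.

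Let $Z=\bigcup_i(A_i\setminus S)$. A component of $Z$ with no neighbor in $S$ contains some nonempty $A_i$, for which $F_S(A_i)=|A_i|+h$. So $b(Z)$ is at least $|Z|$ plus $h$ times the number of such components. Summing independently over the possible components, we obtain, for a large absolute constant $K$,
$$
\sum_Ze^{-Kb(Z)}\le\exp\Big((3|S|+ne^{-Kh})\sum_{j\ge1}(9e^{-K})^j\Big)\le e^{12k+1}.
$$
Proposition \ref{prop:cert} applies with $\mu=18k$.
\end{proof}

The two lower bounds use only property (a). With the cone of Step 5, problem \eqref{eq:prog} is a second order cone program of polynomial size. The same cone handles several regions, because $q$ connected sets with $k$ vertices in total lie in one connected set with $k+Cq\log n$ vertices.

\section{Tree model}
\label{sec:tree}

Finally, let the coordinates be the vertices of the complete binary tree with $L$ levels. Thus $n=2^L-1$, and level $j$ has $2^{j-1}$ vertices. The model consists of the subtrees with at most $k$ vertices which contain the root. If $\A$ consists of $\emptyset$ and all rooted subtrees, and $F(A)=|A|$, then $\Omega_F$ is the tree penalty of \cite[Sec.~5]{MMP}, in which $\lambda$ is nonincreasing from the root. Its upper bound below is close in spirit to the analyses in \cite{MP,OB,vdG}. The point of the theorem is that no hierarchical $\ell_1$-$\ell_2$ group Lasso, and no other sum of norms, can match it.

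\begin{theorem}
\label{thm:tree}
If $n$ is large and $\log^2n\le k\le n^{1/4}$, then
$$
\msum\asymp k\log\log n,\qquad\msub\asymp\mcone\asymp k.
$$
The last two bounds are attained by the tree penalty.
\end{theorem}
\begin{proof}
{\em Step 1: the tree penalty.} This penalty is submodular by Proposition \ref{prop:lattice}. Every $S\in\M$ is closed, and $b(Z)$ is finite only if $S\cup Z$ is a rooted subtree. There are at most $4^j$ rooted subtrees with $j$ vertices. So $\sum_Ze^{-3b(Z)}\le\sum_{j\ge0}4^{k+j}e^{-3j}\le e^{3k}$, and Proposition \ref{prop:cert} applies with $K=3$ and $\mu=k$.

{\em Step 2: a sum of norms.} Let $D(u)$ consist of $u$ and its descendants, and define
$$
f(\beta)=\sum_uf_u(\beta),\qquad f_u(\beta)^2=\sum_{v\in D(u)}\frac{\beta_v^2}{1+\dist(u,v)}.
$$
Let $\beta$ be supported in $S\in\M$. By the Cauchy--Schwarz inequality, $\sum_{u\in S}f_u(x)\le\sqrt{k(1+\log L)}\,\|x\|_2$ for all $x$. So this partial sum has a subgradient $z^0$ at $\beta$, supported in $S$, with $\|z^0\|_2^2\le k(1+\log L)$. The remaining terms vanish at $\beta$. Let $z$ be the vector from Proposition \ref{prop:cert}(a) for the tree penalty. We shall show that
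\begin{equation}
z\trans x\le\sum_{u\notin S}f_u(x),\qquad x\in\R^n. \label{eq:dom}
\end{equation}
Then $z^0+z\in\partial f(\beta)$, and \eqref{eq:suff} gives $\msum\le Ck\log L$.

Put $q_v=z_v^2$ and $\lambda_v=|x_v/z_v|$, with $\lambda_v=0$ if $z_v=0$. It suffices to prove
$$
\sum_{v\notin S}\lambda_vq_v\le\sum_{u\notin S}\Big(\sum_{v\in D(u)}\frac{\lambda_v^2q_v}{1+\dist(u,v)}\Big)^{1/2}.
$$
The vector $q$ lies in the polymatroid on $S^c$ of the function $Y\mapsto|\{u\notin S:D(u)\cap Y\ne\emptyset\}|$. For fixed $\lambda$, the left hand side is linear in $q$ and the right hand side is concave. So we may assume that $q$ is a vertex of the polymatroid. By the greedy description of the vertices \cite{Edmonds}, there are then disjoint, possibly empty, paths going upwards from each $v$ and having $q_v$ vertices. If $u$ lies on the path of $v$, then $1+\dist(u,v)\le q_v$, so the term of $u$ is at least $\lambda_v$. Summing over the paths proves \eqref{eq:dom}.

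{\em Step 3: increments are large.} For the lower bound, let $f=\sum_d\|d\circ\cdot\|_2$ be a $\mu$-calibrated diagonal sum, where we may assume $\mu\le kL$. Set $s=\lfloor k/L\rfloor$ and $\ell=\lfloor L/4\rfloor$. Any $s$ vertices lie in a member of $\M$. Choose $s$ independent uniform leaves, and let $P_i$ consist of the last $\ell$ vertices on the path from the root to the $i$-th leaf. The vector $x=(\sum_i\one_{P_i})^{1/2}$ lies in $\Sigma$ and has $\|x\|_2^2\le k$.

We consider triples $(i,j,r)$ with $i\in\N_s$, $L-\ell<j\le L$, and $r$ a power of two in $[\sqrt L,\ell]$. Their number is of order $k\log L$. For each triple, let $v$ be the vertex of $P_i$ at level $j$, let $T$ be the union of the first $j-r$ levels, and set
$$
y=L\Big(\one_T+\sum_{i'\ne i}\one_{P_{i'}}\Big),\qquad\Delta(i,j,r)=\big(f(y+e_v)-f(y)\big)1_{\{y_v=0\}}.
$$
Note that $2^{j-r}\ge\sqrt n\ge k^2$. Splitting $T$ into sets of at most $s$ vertices gives $f(\one_T)\le2^{j-r+1}\sqrt{\mu/s}\le CL2^{j-r}$. Also $f(\sum_{i'\ne i}\one_{P_{i'}})\le k\sqrt\mu\le k^2$. Hence $f(y)+\mu\le CL^22^{j-r}$.

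Apply Lemma \ref{lem:cheap} with $a=1$ and $t^2=r/10$. The set $U(y,1,t)$ and the support of $y$ together have at most $CL^2e^{0.4r}2^{j-r}$ elements. For large $n$ this is at most $2^{j-2}$, because $r\ge\sqrt L$. Since $v$ is uniform on level $j$ and independent of $y$, we get $\E\Delta(i,j,r)\ge c\sqrt r$. Therefore
\begin{equation}
\E\sum_{i,j,r}r^{-1/2}\Delta(i,j,r)\ge ck\log L. \label{eq:large}
\end{equation}

{\em Step 4: one norm cannot supply many increments.} The term of $f$ with weight vector $d$ contributes at most $\delta(i,j,r)=\min(d_v,\,d_v^2/\|d\circ y\|_2)$ to $\Delta(i,j,r)$. We claim that
\begin{equation}
\sum_{i,j,r}r^{-1/2}\delta(i,j,r)\le C\sqrt{\log L}\,\|d\circ x\|_2. \label{eq:small}
\end{equation}
By homogeneity we may assume $\|d\circ x\|_2^2=\sum_i\|d_{P_i}\|_2^2=1$. We use the fact that the sum of $r^{-1/2}$ over the powers of two $r\ge r_0$ is at most $4r_0^{-1/2}$.

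If $\|d\circ y\|_2\ge1$ then $\delta\le d_v^2$, so these triples contribute at most $4$. In any other triple, $\sum_{i'\ne i}\|d_{P_{i'}}\|_2^2<L^{-2}$. This can hold for only one $i$, which we now fix. Moreover, in such a triple $d<1/L$ on the first $j-r$ levels. The triples with this $i$ and $d_v<1/L$ contribute at most $4\ell/L\le1$. For the rest, let $j_0$ be the first level at which $P_i$ has a vertex with $d\ge1/L$. Then $j-r<j_0\le j$, so $r\ge j-j_0+1$. Writing $v_j$ for the vertex of $P_i$ at level $j$, these triples contribute at most
$$
4\sum_{j=j_0}^L\frac{d_{v_j}}{\sqrt{j-j_0+1}}\le4\sqrt{1+\log L}.
$$
This proves \eqref{eq:small}. Summing over $d$ and using \eqref{eq:large}, we obtain
$$
ck\log L\le C\sqrt{\log L}\;\E f(x)\le C\sqrt{\mu k\log L}.
$$
Hence $\mu\ge ck\log L$.
\end{proof}

\section{Conclusion}

We have characterized the models in which sums of norms and submodular penalties need $o(k\log n)$ measurements, and found their optimal sample sizes for trees, random cubic graphs and submatrices. Each class can miss the whole logarithmic gain that structure offers, in a model where a cone penalty obtains it.

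The same bounds hold for denoising with seminorm penalties. Let $\hat\beta$ minimize $\frac12\|\beta+g-x\|_2^2+f(x)$ over $x$, with the tuning parameter absorbed in $f$, and let $\mu=\sup_{\beta\in\Sigma}\E\|\hat\beta-\beta\|_2^2$. Our upper bounds apply to $\mu$ because the risk is at most $\E\dist^2(g,\partial f(\beta))$ \cite{OH}. Our lower bounds apply because $f$ is $\mu$-calibrated. Indeed, $\mu$ is at least the minimax risk $k$ on $\R^k$. The case $\beta=0$ gives \eqref{eq:C2} with $\psi=\dist(\cdot,\partial f(0))$. For the signal $t\beta$, the optimality condition gives $\E(t\beta-\hat\beta)\trans\beta\to f(\beta)$ as $t\to\infty$, which yields \eqref{eq:C1}.

Several questions remain. We do not know the best exponent in Theorems \ref{thm:sum} and \ref{thm:sub}, nor whether every graph of bounded degree has a submodular code of length $O(k\log\log n)$ for its connected sets. The lower bound for trees is proved only for Euclidean terms. Finally, our cone for submatrices has superpolynomially many generators, and we make no claim that its penalty can be computed efficiently.

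\appendix
\section{Appendix}

We use Gordon's comparison inequality \cite{Gordon} in the form given in \cite[Thm.~3]{TOH}. Let $V\subset\R^m$ and $U\subset\R^n$ be compact, let $\chi$ be continuous, and let $g'\in\R^m$ be standard Gaussian and independent of $g$. Then, for every real $a$,
\begin{multline}
\PP\Big(\min_{v\in V}\max_{u\in U}\{v\trans Xu+\chi(u)\}<a\Big)\\
\le2\,\PP\Big(\min_{v\in V}\max_{u\in U}\{\|v\|_2\,g\trans u+\|u\|_2\,v\trans g'+\chi(u)\}\le a\Big). \label{eq:gordon}
\end{multline}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
(a) Let $m=m(f,\M)$ and let $\beta$ maximize $f$ over the vectors in $\Sigma$ of norm at most $\sqrt k$. If $f(\beta)=0$, then $f$ vanishes near the origin, because the model covers $\N_n$. Unique recovery of the origin then forces $m\ge n$, and we may take $\psi(z)=\|z\|_2$.

Otherwise, scale $f$ so that $f(\beta)=3\sqrt{mk}$. This gives \eqref{eq:C1}. Define the nonnegative $1$-Lipschitz function
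$$
\psi(z)=\max\{z\trans u-f(\sqrt k\,u)/\sqrt k:\|u\|_2\le1\}.
$$
Inequality \eqref{eq:C2} holds by definition when $\|u\|_2\le\sqrt k$. It extends to all $u$ because $f(\theta u)\ge\theta f(u)$ for $\theta\ge1$.

With probability at least $1/2-1/9>1/3$, the vector $\beta$ solves \eqref{eq:prog} and $\|X\beta\|_2\le3\sqrt{mk}$. On this event there is $w$ with $X\trans w\in\partial f(\beta)$. Then $w\trans X\beta\ge f(\beta)$, so $\|w\|_2\ge1$. With $v=w/\|w\|_2$ we get, for all $u$,
$$
f(u)\ge f(u)/\|w\|_2\ge v\trans X(u-\beta)\ge v\trans Xu-3\sqrt{mk}.
$$
Thus $\psi(X\trans v)\le3\sqrt m$. Inequality \eqref{eq:gordon}, with $V$ the unit sphere and $U$ the unit ball, now gives $\PP(\psi(g)-\|g'\|_2\le4\sqrt m)\ge1/6$. By the Gaussian Poincar\'e inequality, $\psi(g)$ and $\|g'\|_2$ each have variance at most one. Chebyshev's inequality yields $\E\psi(g)\le5\sqrt m+\sqrt{12}\le9\sqrt m$, and so $\E\psi(g)^2\le82m$.

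(b) Let $f=\sum_j\|D_j\cdot\|_2$, let $d_j$ be the vector of column norms of $D_j$, and set $\tilde f=\sum_j\|d_j\circ\cdot\|_2$. For a uniform random sign vector $\varepsilon$, the second moment of $\|D_j(\varepsilon\circ\beta)\|_2$ is $\|d_j\circ\beta\|_2^2$, and its fourth moment is at most $3\|d_j\circ\beta\|_2^4$. By H\"older's inequality,
$$
\E_\varepsilon f(\varepsilon\circ\beta)\le\tilde f(\beta)\le\sqrt3\,\E_\varepsilon f(\varepsilon\circ\beta).
$$
The right inequality gives \eqref{eq:C1} for $\tilde f$, with $3\mu$. The left one gives \eqref{eq:C2}, with the function $z\mapsto\E_\varepsilon\psi(\varepsilon\circ z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:random}]
By Friedman's theorem \cite{Friedman}, the nontrivial eigenvalues of $P$ have modulus at most $2\sqrt2/3+o(1)<0.95$ with probability tending to one.

For (b), pair $3n$ half-edges uniformly at random. The result is a simple graph with probability bounded away from zero, and it is then a uniform cubic graph \cite{Bollobas}. Let $|T|=t\le n/2$ and $j\le3t/2$. There are at most $8^t(3t)^j$ ways to choose $j$ disjoint pairs among the half-edges of $T$. Each choice is present with probability at most $(3n/2)^{-j}$. Hence $\PP(e(T)=j)\le8^t(2t/n)^j$, and
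$$
\E\sum_{|T|=t}(n/t)^{e(T)-t}\le\binom nt(t/n)^t\,8^t\sum_{j\le3t/2}2^j\le C^t.
$$
For $t>n/2$ the sum is at most $2^n2^{t/2}\le C^t$. So the expectation of the sum in (b) is as small as we wish when $C_0$ is large, and Markov's inequality completes the proof.
\end{proof}

\end{document}
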